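# Approximately Stationary Online Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Online Load Balancing*, jobs arrive one at a time and each must be served in one of several ways, with the goal of keeping the loads of $m$ machines low. When jobs are small, the two classical input models are well understood: the best competitive ratio for the makespan is $1$ under i.i.d. arrivals and $\Theta(\log m)$ under adversarial ones. When the distribution changes over time, the standard analyses compare against the optima of the individual distributions, which can be much larger than the optimum of the actual instance.

We determine the optimal ratio against the actual optimum under the *approximate stationarity* condition that Fikioris and Tardos introduced for Bandits with Knapsacks. An adaptive adversary picks the distributions, but the smallest probability it gives to a job must be at least $\sigma$ times the largest. Known techniques give ratio $1/\sigma$. We prove that the optimal ratio is $\Theta(\min\{\log m,\ \log(2/\sigma)/\sqrt\sigma\})$. Our algorithm knows neither $\sigma$ nor the possible jobs, its ratio tends to $1$ as $\sigma\to1$, and its guarantee in terms of $\sigma$ holds for every monotone norm. When the range of each probability is known in advance, we find the optimal ratio exactly for every $\sigma$. It is given by a renewal equation and is within an additive $1$ of $1/\sqrt\sigma$.

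## 1 Introduction

*Online Load Balancing* is one of the basic problems of online optimization. In each of $T$ rounds a job arrives with a list of options, and each option places some load on each of $m$ machines. A scheduler picks an option immediately and wants to minimize a norm of the final loads, typically the largest load, or *makespan*. Special cases include scheduling on unrelated machines and routing with minimum congestion.

The achievable guarantees depend heavily on how the jobs are generated. For adversarial jobs the optimal competitive ratio for the makespan is $\Theta(\log m)$, however small the jobs are [ANR95; AAF+97]. For i.i.d. jobs the ratio is $1$, up to an additive error sublinear in $T$ [DJSW19; AD15]. A single algorithm can have both guarantees [Mol17].

Many workloads fit neither description. The demand between two points of a network can be several times higher in one hour than in another, and it can react to the scheduler's decisions. Devanur, Jain, Sivan, and Wilkens [DJSW19] modeled such inputs by letting an adversary pick a new distribution every round. Their benchmarks treat each distribution as if it lasted for the whole horizon. If different parts of the network peak at different times, this charges for a peak in every round, although each part is busy only briefly. This leaves open how well one can compete with the true optimum.

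We answer this question using an idea that Fikioris and Tardos [FT23] developed for Bandits with Knapsacks. They let an adaptive adversary change conditional expectations as often as it likes, but only within a multiplicative range. They then compete with a version of the optimal solution that is scaled down to be feasible in every round. In our setting their condition reads $\min_t\pi_t(j)\ge\sigma\max_t\pi_t(j)$, where $\pi_t(j)$ is the probability that job $j$ arrives in round $t$. Under this condition the usual primal-dual analysis gives ratio $1/\sigma$, and the greedy algorithm can indeed lose a factor $\Omega(1/\sigma)$. We show that the optimal ratio is almost quadratically smaller.

**Overview of our results.** We define the model in Section 3 and our main algorithm in Section 4. All ratios allow an additive error sublinear in $T$, so they describe the regime of small jobs.

In Section 5 we prove that for every monotone norm Algorithm 1 has competitive ratio
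$$\alpha(\sigma)=\Big(\frac6{\sqrt\sigma}-5\Big)\frac{\ln(1/\sigma)}{1-\sigma},\qquad \alpha(1)=1,$$
with additive error $\tilde O(\sigma^{-3/2}\sqrt{mT})$ (Theorem 5.3). The algorithm does not know $\sigma$. Its error does not depend on the number of possible jobs, so it applies even if no job arrives twice.

In Section 6 we prove a matching lower bound, which uses only unit jobs and an oblivious adversary (Theorem 6.1). For the $\ell_p$ norm, and for all $p$, $m\ge2$, and $\sigma$, the optimal ratio is therefore
$$\Theta\Big(\min\Big\{p,\ \log m,\ \frac{\log(2/\sigma)}{\sqrt\sigma}\Big\}\Big).$$

The constants in $\alpha(\sigma)$ make it smaller than $1/\sigma$ only when $\sigma$ is small. In Section 7 we get better ratios when $\sigma$ is known and the additive error may depend on the number of possible jobs. Theorem 7.2 gives ratio $\frac{\ln(1/\sigma)}{(1-\sigma)\sqrt\sigma}$, which beats $1/\sigma$ for every $\sigma<1$. If the scheduler also knows a vector $q$ with $\sigma q\le\pi_t\le q$, Theorem 7.3 gives the exact optimal ratio. It is the number $c$ that satisfies $\mathbb E[(c-S)^+]=1$, where $S$ is the sum of a geometric number of uniform random variables.

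The main obstacle to using the approach of [FT23] is that every job must be served. When they scale down a solution, the remaining probability goes to a null action, and we have no such action. We scale each job separately, capping its arrival rate at $\gamma$ times its average so far. Approximate stationarity implies that everything cut off in rounds $s+1,\dots,2s$ fits into $\frac1{\gamma\sigma}-1$ copies of the first $s$ rounds (Lemma 5.2). An old solution can therefore take the place of the null action, and balancing the two parts gives $\gamma=1/\sqrt\sigma$. The scheduler cannot estimate these caps. Our main technical lemma shows that a Lagrangian algorithm matches them anyway (Lemma 5.1).

**Related work.** The closest works are [FT23], whose model and scaling argument we adapt, and [DJSW19]. The first does not consider load balancing, and the second does not compete with the hindsight optimum when distributions vary. To our knowledge, the best makespan guarantee that earlier techniques give in our model is $\min\{1/\sigma,O(\log m)\}$.

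Other intermediate models restrict the input differently. In the mixed model of Molinaro [Mol21], some rounds are i.i.d. and the rest are adversarial, and the cost is $O(1)\,\mathtt{OPT}_{\rm Stoch}+O(\log m)\,\mathtt{OPT}_{\rm Adv}$. An approximately stationary input can have a constant fraction of its load in the adversarial part, so the $\log m$ remains. For reward maximization, [BLM23] prove additive bounds in terms of the deviation from stationarity, which can be linear in $T$ in our model, and [EKM17] study traffic spikes.

Lavastida, Moseley, Ravi, and Xu [LMRX21] study makespan minimization with a prediction that has multiplicative error on the total size of each job type. Their approach follows an assignment computed for the prediction, which in the setting of Theorem 7.3 gives ratio $1/\sigma$. We do better because our condition also limits how fast jobs arrive.

Multiplicative bounds on conditional probabilities also arise for inputs drawn from Markov random fields. There, prophet inequalities, Steiner tree, and facility location admit ratios logarithmic in the distortion [LPS24; GGPS25]. In our model the loss is necessarily polynomial. Finally, when no additive error is allowed, load balancing has super-constant ratio even for random arrivals [IKL+24; BPSS26]. We do not study that regime.

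## 2 Online Load Balancing

In this section we define the problem and fix notation.

There are $T\ge2$ rounds and $m$ *machines*. A *job* is a finite nonempty set $j\subset[0,1]^m$ of *options*. Jobs come from a finite set $\mathcal J$ of size $n$. A *unit job* is one whose options are standard basis vectors, and the *empty job* is $\{\mathbf 0\}$.

In round $t$ the adversary picks a distribution $\pi_t$ on $\mathcal J$ and a job $J_t\sim\pi_t$ is drawn. The scheduler sees $J_t$, but not $\pi_t$, and picks $V_t\in J_t$. An *adaptive* adversary may base $\pi_t$ on all earlier jobs and choices. An *oblivious* adversary fixes all the distributions in advance.

The cost after $t$ rounds is $\mathtt{ALG}_t=\|\sum_{r\le t}V_r\|$, and $\mathtt{ALG}=\mathtt{ALG}_T$. The norm is *monotone*: $\|v\|\le\|v'\|$ whenever $|v_i|\le|v'_i|$ for all $i$. We scale it so that $\|\mathbf 1\|=1$, which gives $\|v\|\le\|v\|_\infty$. Inequalities and positive parts of vectors are taken coordinatewise.

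Let $N_t(j)$ be the number of arrivals of $j$ in the first $t$ rounds, and let $\Pi_t=\sum_{r\le t}\pi_r$. For $a\in\mathbb R^{\mathcal J}$ and a scalar- or vector-valued function $\psi$ on $\mathcal J$, we write $a[\psi]=\sum_ja(j)\psi(j)$.

## 3 Approximately Stationary Load Balancing

In this section we state our restriction on the adversary. It is the condition of [FT23], applied to arrival probabilities.

**Definition 3.1.** For $\sigma\in(0,1]$, an adversary is *$\sigma$-stationary* if $\min_t\pi_t(j)\ge\sigma\max_t\pi_t(j)$ for every job $j$ and every history.

**Remark 3.1.** The case $\sigma=1$ is the i.i.d. model, and $\sigma=0$ would impose no restriction. The definition does not limit how often the distribution changes, and different jobs may peak at different times.

Throughout the paper we write
$$\kappa=\frac1{\sqrt\sigma},\qquad L=\int_0^1\frac{dy}{y+\sigma(1-y)}=\frac{\ln(1/\sigma)}{1-\sigma},$$
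with $L=1$ when $\sigma=1$. For $\sigma<1$ we have $1<L<\kappa$, since the logarithmic mean of $\sigma$ and $1$ lies strictly between $\sqrt\sigma$ and $1$.

## 4 Benchmark and Algorithm

In this section we define our benchmark and describe the algorithm behind our first guarantee.

**Benchmark.** A *policy* $x$ maps each job $j$ to a point $x(j)\in\operatorname{conv}(j)$. For a demand vector $a\in\mathbb R_{\ge0}^{\mathcal J}$, let $\operatorname{opt}(a)=\min_x\|a[x]\|$. This function is monotone, positively homogeneous, and subadditive, and $|\operatorname{opt}(a)-\operatorname{opt}(a')|\le\|a-a'\|_1$. Our benchmark is the best fractional assignment in hindsight: $\mathtt{OPT}_t=\operatorname{opt}(N_t)$ and $\mathtt{OPT}=\mathtt{OPT}_T$.

An algorithm has *competitive ratio* $\alpha$ against a class of adversaries if $\mathbb E[\mathtt{ALG}]\le\alpha\,\mathbb E[\mathtt{OPT}]+o(T)$ uniformly over the class, where $m$, $\mathcal J$, and $\sigma$ are fixed and $T\to\infty$.

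For $\lambda\in\mathbb R^m_{\ge0}$ let $f_\lambda(j)=\min_{v\in j}\lambda\cdot v$. Let $\Lambda=\{\lambda\ge0:\lambda\cdot v\le\|v\|\text{ for all }v\}$, and note that $\|\lambda\|_1\le1$ on $\Lambda$. The minimax theorem gives
$$\operatorname{opt}(a)=\max_{\lambda\in\Lambda}a[f_\lambda].\tag{1}$$

**Algorithm based on a Lagrangian with a fallback policy.** We first need near-optimal policies that are defined on unseen jobs and have few parameters. For $\lambda\in\Lambda$ let
$$x_\lambda(j)=\arg\min_{v\in\operatorname{conv}(j)}\Big\{\lambda\cdot v+\frac{\|v\|_2^2}{2mT}\Big\}.$$
For every $s\le T$ there is a $\lambda\in\Lambda$ with
$$\|N_s[x_\lambda]\|\le\mathtt{OPT}_s+1.\tag{2}$$
To see this, take a saddle point $(x,\lambda)$ of $N_s\big[\lambda\cdot x+\|x\|_2^2/(2mT)\big]$. Then $x=x_\lambda$ on the support of $N_s$. The saddle value is at least $\|N_s[x]\|$ and at most $\mathtt{OPT}_s+\frac12$.

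As in [AWY14], we recompute such a policy whenever the number of rounds doubles. For $s=1,2,4,\dots$ with $s<T$, *epoch $s$* consists of rounds $s+1,\dots,\min\{2s,T\}$. Given a failure probability $\delta\in(0,1)$, let
$$\varepsilon_s=C\sqrt{ms\ln(2mT/\delta)},$$
where $C\ge3$ is an absolute constant fixed in Lemma A.1.

The algorithm charges each job either to a *main account*, where it may use any option, or to a *fallback account*, where it must follow the policy of the epoch. The accounts have multipliers $\nu$ and $\mu$, which are updated as virtual queues [Nee10]. The factor $\gamma_t$ controls how much load the main account may take. It grows with the fallback load, which is how the algorithm adapts to $\sigma$.

> **Algorithm 1: Lagrangian load balancing with a fallback policy**
>
> Serve the first job arbitrarily. At the start of epoch $s$, pick $x=x_\lambda$ satisfying (2), and set $Z=\mathtt{OPT}_s+8\varepsilon_s$ and $\nu=\mu=Y=\mathbf 0$. In each round $t$ of the epoch:
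>
> 1. Set $\gamma_t=1+\|Y\|/Z$. Let $b_t$ be the load vector of an optimal fractional assignment of the first $t-1$ jobs.
> 2. For every job $j$ define
> $$h_t(j)=\min\{f_\nu(j),\ \mu\cdot x(j)\},\qquad\varphi_t(j)=\frac{h_t(j)}{1+\mu\cdot x(j)}\,x(j).$$
> 3. Observe $J_t$. If $f_\nu(J_t)\le\mu\cdot x(J_t)$, pick $A_t\in\arg\min_{v\in J_t}\nu\cdot v$ and set $B_t=\mathbf 0$. Otherwise set $A_t=\mathbf 0$ and $B_t=x(J_t)$.
> 4. Play a random $V_t\in J_t$ with mean $A_t+B_t$.
> 5. Update $Y\leftarrow Y+B_t$ and
> $$\nu\leftarrow\Big(\nu+A_t-\frac{\gamma_t}{t}b_t\Big)^+,\qquad\mu\leftarrow\Big(\mu+B_t-\varphi_t(J_t)+\frac{\gamma_t}{t}N_{t-1}[\varphi_t]\Big)^+.$$

The functions $x$ and $\varphi_t$ are evaluated only on jobs that have arrived, so the algorithm does not need to know $\mathcal J$.

## 5 Guarantees of Algorithm 1 in Approximately Stationary Load Balancing

In this section we bound the cost of Algorithm 1 against a $\sigma$-stationary adversary.

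We begin with a lemma that needs no stationarity. Consider an ideal scheduler that knows $\pi_t$. It admits job $j$ to the main account with probability $\min\{1,\gamma_t\Pi_t(j)/(t\,\pi_t(j))\}$ and otherwise uses the fallback policy. This is a job-by-job version of the scaled solution of [FT23, Lemma 7.1]. The lemma says that Algorithm 1 obeys the same load bounds as this scheduler.

**Lemma 5.1.** Against any adversary, the following holds with probability at least $1-\delta$. For every epoch $s$ with fallback policy $x$, every interval $I$ of its rounds, and every $\Gamma\ge\max_{t\in I}\gamma_t$,
$$\sum_{t\in I}A_t\le\sum_{t\in I}\frac{\gamma_t}{t}b_t+\Gamma\varepsilon_s\mathbf 1,\qquad\sum_{t\in I}B_t\le\sum_{t\in I}\Big(\pi_t-\frac{\gamma_t}{t}\Pi_t\Big)^+[x]+3\Gamma\varepsilon_s\mathbf 1.$$

*Proof sketch.* The target $(\pi_t-\gamma_t\Pi_t/t)^+[x]$ cannot be estimated. However, it is at least $(\pi_t-\gamma_t\Pi_t/t)[\varphi]$ for every function $\varphi$ with $0\le\varphi\le x$, and this linear quantity can be estimated from the arrivals. The choice $\varphi=\varphi_t$ makes Blackwell's condition [Bla56] hold, up to a constant, in the direction of the current multipliers. Choosing the target according to the direction is in the spirit of response-based approachability [BS15]. The full proof is in Appendix A. ∎

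The next lemma bounds the demand that the scaling removes. A job can exceed its cap only briefly, because a burst raises its average and hence the cap.

**Lemma 5.2.** Against a $\sigma$-stationary adversary, for every epoch $s$ and every $\gamma\in[1,1/\sigma]$,
$$\sum_{t\text{ in epoch }s}\Big(\pi_t-\frac\gamma t\Pi_t\Big)^+\le\Big(\frac1{\gamma\sigma}-1\Big)\Pi_s.$$

We can now state our main guarantee.

**Theorem 5.3.** For every monotone norm and every adaptive $\sigma$-stationary adversary, with probability at least $1-\delta$ Algorithm 1 satisfies, for all $t\le T$,
$$\mathtt{ALG}_t\le\Big(\frac6{\sqrt\sigma}-5\Big)\frac{\ln(1/\sigma)}{1-\sigma}\,\mathtt{OPT}_t+O\Big(\sigma^{-3/2}\sqrt{mT\ln(2mT/\delta)}\Big).$$

The two lemmas show that $\gamma_t$ stays below roughly $2\kappa-1$. Each epoch then costs $O(\kappa)$ times the optimum of the jobs seen by its end, and stationarity bounds the sum of these optima by $O(L)\,\mathtt{OPT}$.

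For $\ell_p$ norms we can also keep the adversarial guarantee, by switching to a worst-case algorithm when needed, as in [MNS12].

**Corollary 5.4.** Consider the $\ell_p$ norm with $p\in[1,\infty]$ and $m\ge2$, and let $H=\min\{p,\log_2m\}$. One algorithm, which does not know $\sigma$, has ratio $\alpha(\sigma)$ whenever $\alpha(\sigma)\le H$ and ratio $O(H)$ against every adversary. Its additive error is $\tilde O(\sqrt{mT})$.

The proofs of all three statements are in Appendix A.

**Remark 5.5.** The usual primal-dual analysis bounds the cost by $\sum_t\operatorname{opt}(\pi_t)$ plus regret. Since $\pi_t\le\Pi_T/(\sigma T)$, this gives ratio $1/\sigma$. For the greedy makespan rule, which picks the least loaded available machine and breaks ties toward low indices, a loss of this order does occur.

Let $\sigma<1$, $h=\lfloor1/\sigma\rfloor$, and $m=2^h$, and split the rounds into equal phases $0,\dots,h-1$. Unit job $\ell$ may use the first $2^{h-\ell}$ machines. Its probability is $\beta h2^{h-\ell}$ in phase $\ell$ and $\sigma$ times that otherwise. Here $\beta$ is small, and the empty job takes the remaining probability. Spreading each job over the second half of its machines gives makespan at most $4\beta T+o(T)$. Under the greedy rule the loads stay nonincreasing in the index, and phase $\ell$ raises the expected average load of the first $2^{h-\ell}$ machines by at least $\beta T$. The expected makespan is therefore at least $h\beta T$, and the ratio is at least $\lfloor1/\sigma\rfloor/4$.

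## 6 Impossibility results for Approximately Stationary Load Balancing

In this section we show that Corollary 5.4 is tight up to a constant factor for all values of the parameters. In particular, both the square root and the logarithm in Theorem 5.3 are necessary.

**Theorem 6.1.** Fix $\sigma\in(0,1)$, $m\ge2$, and $p\in[1,\infty]$. Against oblivious $\sigma$-stationary adversaries, every randomized algorithm for the $\ell_p$ norm has competitive ratio at least
$$\frac1{16}\left\lfloor\min\Big\{p,\ \log_2m,\ \frac{\ln(1/\sigma)}{2\sqrt\sigma}\Big\}\right\rfloor.$$
This holds even if the algorithm knows $\sigma$, $T$, and $\mathcal J$, and all nonempty jobs are unit jobs.

The construction starts from the halving instance of [ANR95], in which demand concentrates on a random, shrinking set of machines. A $\sigma$-stationary adversary must supply in advance every job that it might later send in a burst, and this background traffic increases $\mathtt{OPT}$. We limit its effect in two ways. The phase lengths grow by a factor of $1+\sqrt\sigma$, and the rate of a job drops by another factor of $\sigma$ as soon as it can no longer burst. This leaves room for about $\ln(1/\sigma)/(2\sqrt\sigma)$ phases. Appendix B contains the proof.

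## 7 Improved guarantees for few job types

In this section we give better ratios when $\sigma$ is known and the number of possible jobs $n$ is small compared to $T$. The scheduler can then reserve capacity for each job separately.

Like the algorithm of [KRTV14], ours solves an offline problem every round. It buys a small multiple $w_t$ of that solution and stores it as divisible *tickets*, which can be used in any later round. The offline problem includes a vector $g_t\ge0$ of demand that is certain to come.

> **Algorithm 2: Load balancing with reservations**
>
> **Input:** weights $w_1,\dots,w_T\ge0$ and vectors $g_1,\dots,g_T\in\mathbb R^{\mathcal J}_{\ge0}$. In each round $t$:
>
> 1. Observe $J_t$ and compute an optimal policy $x_t$ for the demand $u_t=N_t+g_t$.
> 2. For every job $j$, add $w_tu_t(j)$ units of tickets labeled $x_t(j)$ to the stock of $j$.
> 3. Withdraw one unit of tickets from the stock of $J_t$. If less is available, withdraw all of it and label the shortfall with an arbitrary option of $J_t$.
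> 4. Play a random $V_t\in J_t$ whose mean is the weighted average of these labels.

**Lemma 7.1.** Define the deficit $\Delta(j)=\max_t\big(\Pi_t(j)-\sum_{s\le t}w_s(\Pi_s(j)+g_s(j))\big)^+$. Against any adversary, Algorithm 2 satisfies
$$\mathbb E[\mathtt{ALG}]\le\mathbb E\Big[\sum_tw_t\operatorname{opt}(\Pi_t+g_t)+\sum_j\Delta(j)\Big]+O\Big(\big(1+\textstyle\sum_tw_t\big)\sqrt{nT}+\sqrt{T\ln(2m)}\Big).$$

It remains to choose weights that keep the deficits small. Our first choice needs no information about the distributions.

**Theorem 7.2.** For every monotone norm, Algorithm 2 with $w_t=\kappa/t$ and $g_t=0$ has competitive ratio
$$\kappa L=\frac{\ln(1/\sigma)}{(1-\sigma)\sqrt\sigma}$$
against adaptive $\sigma$-stationary adversaries. This is less than $1/\sigma$ for every $\sigma<1$.

Now suppose that the scheduler knows an *envelope*, that is, a vector $q\in\mathbb R_{\ge0}^{\mathcal J}$ with $\sigma q\le\pi_t\le q$ in every round. Let $S$ be a sum of independent uniform $[0,1]$ variables, whose number is independent of them and equals $i\ge0$ with probability $\sigma(1-\sigma)^i$. Define $F(w)=\mathbb E[(w-S)^+]$. Then $F(w)=0$ for $w\le0$, and conditioning on the first term of the sum gives
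$$F(w)=\sigma w+(1-\sigma)\int_{w-1}^wF(y)\,dy\qquad\text{for }w\ge0.\tag{3}$$
On $[0,\infty)$ the function $F$ is continuous, strictly increasing, and unbounded. Let $c(\sigma)=F^{-1}(1)$.

**Theorem 7.3.** With a known envelope, the optimal competitive ratio is exactly $c(\sigma)$:

1. For every monotone norm, Algorithm 2 with $w_t=F^{-1}(\frac tT)-F^{-1}(\frac{t-1}T)$ and $g_t=\sigma(T-t)q$ has ratio $c(\sigma)$ against adaptive adversaries.
2. For every $\alpha<c(\sigma)$ there are $m$, $\mathcal J$, and $q$ for which no randomized algorithm has ratio $\alpha$ for the makespan, even against oblivious adversaries.
3. We have $\frac1{\sqrt\sigma}-\frac13\le c(\sigma)\le\frac1{\sqrt\sigma}+1$, and $c(\sigma)<1/\sigma$ for $\sigma<1$.

The proofs for this section are in Appendix C.

**Remark 7.4.** If every probability is known within a factor of $2$, the optimal ratio is $c(1/2)\approx1.41$, while following a fixed assignment for $q$ guarantees $2$. Comparing with Theorem 6.1 shows that, for small $\sigma$ and many machines, an envelope is worth a factor of $\Theta(\log(1/\sigma))$. The instances in part 2 use options that load many machines at once, so we do not claim that $c(\sigma)$ is the exact ratio for unit jobs.

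## A Deferred proofs of Section 5

In this appendix we analyze Algorithm 1. We first collect the concentration bounds that we need.

**Lemma A.1.** If $C$ is large enough, then with probability at least $1-\delta$ the following hold for every epoch $s$.

(i) Let $\psi$ be $f_\lambda$ or a coordinate of $x_\lambda$ for some $\lambda\in\Lambda$, or a coordinate of one of the functions $\varphi_2,\dots,\varphi_T$. Then $|N_t[\psi]-\Pi_t[\psi]|\le\varepsilon_s-1$ for all $t\le\min\{2s,T\}$.

(ii) For every interval $I$ of the epoch, both $\sum_{t\in I}(\varphi_t(J_t)-\pi_t[\varphi_t])$ and $\sum_{t\in I}(V_t-A_t-B_t)$ have $\ell_\infty$ norm at most $\varepsilon_s$.

*Proof.* Since $Z\ge1$, we always have $\gamma_t\le1+T$, and so $\nu,\mu\in[0,3T^2]^m$. All the functions in (i) therefore belong to $2m+1$ fixed families of $[0,1]$-valued functions, parametrized by $(\lambda,\nu,\mu)\in\Lambda\times[0,3T^2]^{2m}$.

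These families are $(2mT)^{O(1)}$-Lipschitz in their parameters, uniformly over jobs. Indeed, $x_\lambda(j)$ is the Euclidean projection of $-mT\lambda$ onto $\operatorname{conv}(j)$, so it is $mT$-Lipschitz in $\lambda$. Also $|f_\nu(j)-f_{\nu'}(j)|\le\|\nu-\nu'\|_1$, and the partial derivatives of $(h,g)\mapsto h/(1+g)$ are bounded by $1$ on $0\le h\le g$.

Hence there is a fixed set of $(2mT)^{O(m)}$ functions that approximates every member of these families within $1/T$ on every job. For each fixed $\psi$, the sequence $N_t[\psi]-\Pi_t[\psi]$ is a martingale with increments in $[-1,1]$. The Azuma–Hoeffding inequality and a union bound over this set and over $t$ give (i) with probability $1-\delta/2$.

The function $\varphi_t$ is determined before $J_t$ is drawn, and $V_t$ has conditional mean $A_t+B_t$. Each coordinate in (ii) is thus a sum of at most $s$ martingale differences in $[-1,1]$. The same inequality and a union bound over coordinates and intervals give (ii) with probability $1-\delta/2$. ∎

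The proofs of Lemma 5.1 and Theorem 5.3 take place on this event. By (1) and (i),
$$|\mathtt{OPT}_t-\operatorname{opt}(\Pi_t)|\le\varepsilon_s\qquad\text{for }t\le\min\{2s,T\}.\tag{4}$$

*Proof of Lemma 5.1.* Let $Q_t=(\nu,\mu)$ at the start of round $t$, and let
$$D_t=\Big(A_t-\frac{\gamma_t}tb_t,\ \ B_t-\varphi_t(J_t)+\frac{\gamma_t}tN_{t-1}[\varphi_t]\Big),$$
so that the update is $Q_{t+1}=(Q_t+D_t)^+$. Step 3 ensures that $\nu\cdot A_t+\mu\cdot B_t=h_t(J_t)$. Therefore
$$Q_t\cdot D_t=\big(h_t(J_t)-\mu\cdot\varphi_t(J_t)\big)+\frac{\gamma_t}t\big(N_{t-1}[\mu\cdot\varphi_t]-\nu\cdot b_t\big).$$
For every job $j$,
$$h_t(j)-\mu\cdot\varphi_t(j)=\frac{h_t(j)}{1+\mu\cdot x(j)}\in[0,1].$$
So the first term is at most $1$, and $\mu\cdot\varphi_t\le h_t\le f_\nu$. Since $b_t$ is the load of a fractional assignment of the first $t-1$ jobs, $N_{t-1}[f_\nu]\le\nu\cdot b_t$. The second term is thus nonpositive, and $Q_t\cdot D_t\le1$.

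The factor $\gamma_t$ is nondecreasing within an epoch, so $1\le\gamma_t\le\Gamma$ from the start of the epoch to the end of $I$. In these rounds the first $m$ coordinates of $D_t$ are at most $\Gamma$ in absolute value, and the others are at most $2\Gamma$. Hence
$$\|Q_{t+1}\|_2^2\le\|Q_t\|_2^2+2+5m\Gamma^2.$$
The epoch starts with $Q=0$ and has at most $s$ rounds, so all coordinates of $Q$ stay below $\Gamma\sqrt{7ms}\le\Gamma\varepsilon_s$. Since $D_t\le Q_{t+1}-Q_t$, we get $\sum_{t\in I}D_t\le\Gamma\varepsilon_s\mathbf 1$.

The first $m$ coordinates of this inequality are the first claim. The other coordinates give
$$\sum_{t\in I}B_t\le\sum_{t\in I}\Big(\varphi_t(J_t)-\frac{\gamma_t}tN_{t-1}[\varphi_t]\Big)+\Gamma\varepsilon_s\mathbf 1.$$
By (i), $N_{t-1}[\varphi_t]\ge\Pi_t[\varphi_t]-\varepsilon_s\mathbf 1$. Using also (ii) and $\sum_{t\in I}1/t\le1$, we obtain
$$\sum_{t\in I}B_t\le\sum_{t\in I}\Big(\pi_t-\frac{\gamma_t}t\Pi_t\Big)[\varphi_t]+3\Gamma\varepsilon_s\mathbf 1.$$
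The second claim follows because $0\le\varphi_t\le x$. ∎

*Proof of Lemma 5.2.* Fix a job and omit it from the notation. Let $M=\max_t\pi_t$, which we may assume is positive. In epoch $s$ we have $\Pi_t/t\ge\max\{\sigma M,\Pi_t/(2s)\}$. Since $\pi_t\le M$,
$$\Big(\pi_t-\frac\gamma t\Pi_t\Big)^+\le\pi_t\Big(1-\frac{\gamma\Pi_t}{tM}\Big)^+\le\pi_t\,\chi(\Pi_t),\qquad\text{where }\ \chi(u)=\Big(1-\gamma\max\Big\{\sigma,\frac u{2sM}\Big\}\Big)^+.$$
The function $\chi$ is nonincreasing, $\pi_t=\Pi_t-\Pi_{t-1}$, and $\Pi_s\ge\sigma Ms$. The sum over the epoch is therefore at most
$$\int_{\sigma Ms}^\infty\chi(u)\,du=\sigma Ms(1-\gamma\sigma)+\frac{Ms}\gamma(1-\gamma\sigma)^2=\Big(\frac1{\gamma\sigma}-1\Big)\sigma Ms,$$
where we split the integral at $2\sigma Ms$. Using $\sigma Ms\le\Pi_s$ once more proves the lemma. ∎

Before proving the theorem we relate the optima of prefixes to one another. The argument adapts [FT23, Lemma A.1].

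**Lemma A.2.** Against a $\sigma$-stationary adversary, $\Pi_t/t\le\Pi_s/(\sigma s)$ for all $s,t$. Moreover, for every $\tau\le T$,
$$\sum_{t\le\tau}\frac{\operatorname{opt}(\Pi_t)}t\le L\operatorname{opt}(\Pi_\tau),\qquad\sum_{s\in\{1,2,4,\dots\},\ s\le\tau}\operatorname{opt}(\Pi_s)\le2L\operatorname{opt}(\Pi_\tau).$$

*Proof.* By stationarity, $\pi_r\ge\sigma\Pi_t/t$ for all $r$ and $t$. Summing over $r\le s$ gives the first claim. Summing over $t<r\le\tau$ gives
$$\frac{\Pi_t}t\le\zeta(t)\,\Pi_\tau,\qquad\text{where }\ \zeta(t)=\frac1{t+\sigma(\tau-t)}.$$
The function $\zeta$ is nonincreasing, so $\sum_{t\le\tau}\zeta(t)\le\int_0^\tau\zeta=L$. For the same reason, $s\zeta(s)\le2\sum_{s/2<t\le s}\zeta(t)$. Both bounds now follow from the monotonicity and homogeneity of $\operatorname{opt}$. ∎

*Proof of Theorem 5.3.* We bound $\mathtt{ALG}_\tau$ for an arbitrary $\tau\ge2$, ignoring all later rounds. Fix an epoch $s<\tau$ and write $\varepsilon=\varepsilon_s$. Let $Y$ be the total fallback load of the epoch and let $\Gamma=1+\|Y\|/Z$, which bounds every $\gamma_t$ in the epoch. By (2), (i), and (4),
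$$\|\Pi_s[x]\|\le Z,\qquad\operatorname{opt}(\Pi_s)\le Z\le\operatorname{opt}(\Pi_s)+9\varepsilon.$$

We start with the fallback account. The rounds with $\gamma_t<\kappa$ form a prefix of the epoch. By the definition of $\gamma_t$, their fallback load has norm at most $(\kappa-1)Z+1$. For the remaining rounds we apply Lemma 5.1 and then Lemma 5.2 with $\gamma=\kappa$. Since $1/(\kappa\sigma)=\kappa$, their fallback load has norm at most $(\kappa-1)Z+3\Gamma\varepsilon$. Hence
$$\|Y\|\le2(\kappa-1)Z+4\Gamma\varepsilon,\qquad\text{that is,}\qquad\Gamma\le2\kappa-1+\frac{4\Gamma\varepsilon}Z.$$
Because $Z\ge8\varepsilon$, this implies $\Gamma\le4\kappa$. Substituting back,
$$\|Y\|\le2(\kappa-1)\operatorname{opt}(\Pi_s)+O(\kappa\varepsilon),\qquad\Gamma\le2\kappa-1+\frac{16\kappa\varepsilon}Z.\tag{5}$$

For the main account, let $R_s=\sum_t\operatorname{opt}(\Pi_t)/t$, where the sum is over the epoch. Lemma A.2 gives $R_s\le\operatorname{opt}(\Pi_s)/\sigma\le Z/\sigma$. By (4), $\|b_t\|\le\mathtt{OPT}_t\le\operatorname{opt}(\Pi_t)+\varepsilon$. Lemma 5.1 and (5) then yield
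$$\Big\|\sum_tA_t\Big\|\le\Gamma R_s+2\Gamma\varepsilon\le(2\kappa-1)R_s+O(\kappa\varepsilon/\sigma).\tag{6}$$

We now add (5), (6), and the rounding errors from (ii) over all epochs, together with the first round. By Lemma A.2,
$$\mathtt{ALG}_\tau\le\big((2\kappa-1)+4(\kappa-1)\big)L\operatorname{opt}(\Pi_\tau)+O\Big(\kappa^3\sum_s\varepsilon_s\Big).$$
The sum $\sum_s\varepsilon_s$ is geometric and equals $O(\sqrt{mT\ln(2mT/\delta)})$. By (4) and $L\le\kappa$, replacing $\operatorname{opt}(\Pi_\tau)$ with $\mathtt{OPT}_\tau$ changes only the constant in the error term. ∎

*Proof of Corollary 5.4.* We use the following known result [AAG+95; Mol17], in the form of [Mol21, Theorem 2] with all rounds adversarial. There is a deterministic online algorithm whose cost on every job sequence, in our normalization, is $O(H)(\mathtt{OPT}^{\rm int}+1)$, where $\mathtt{OPT}^{\rm int}$ is the integral optimum. Independent rounding shows that $\mathtt{OPT}^{\rm int}\le\mathtt{OPT}+O(\sqrt{T\ln(2m)})$.

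Let $R$ be the additive term of Theorem 5.3 with $\sigma^{-3/2}$ replaced by $H^3$. Run Algorithm 1 until $\mathtt{ALG}_t>H\cdot\mathtt{OPT}_t+R$, and then run the deterministic algorithm afresh on the remaining jobs. On every input the total cost is $O(H)\,\mathtt{OPT}+O(R)$.

If $\alpha(\sigma)\le H$, then $\kappa\le\alpha(\sigma)\le H$, so the additive term of Theorem 5.3 is at most $R$. With probability $1-\delta$ the switch then never happens, and the guarantee of Theorem 5.3 applies. Taking $\delta=1/T$ gives the same bound in expectation. ∎

## B Deferred proofs of Section 6

In this appendix we prove the lower bound for unknown distributions.

*Proof of Theorem 6.1.* Let $h$ be the value of the floor in the statement, and assume $h\ge1$. We use $2^h\le m$ machines, which we identify with the leaves of a complete binary tree of depth $h$. Each internal node $v$ is a unit job that may use any leaf below $v$. The only other job is the empty one.

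Let $\theta=\sqrt\sigma$ and $\tau_\ell=\theta(1+\theta)^\ell$. Since $\theta h\le\ln(1/\theta)$, we have $\tau_h\le1$. For $0\le\ell<h$, *phase $\ell$* consists of the rounds with $t/T\in(\tau_\ell,\tau_{\ell+1}]$. It has $d_\ell T\pm1$ rounds, where $d_\ell=\theta\tau_\ell\ge\sigma$. A node $v$ of depth $\ell$ has *peak rate*
$$r(v)=\beta2^{h-\ell}/d_\ell,$$
where the constant $\beta>0$ is small enough that $\sum_vr(v)\le1-\sigma$.

The adversary draws a uniformly random root-to-leaf path $v_0,\dots,v_h$ and sets the probabilities as follows.

- Before phase $0$, every node $v$ has probability $\sigma r(v)$.
- In phase $\ell$, node $v_\ell$ has probability $r(v_\ell)$. Each of its proper ancestors and proper descendants $v$ has probability $\sigma r(v)$. Every other node has probability $\sigma^2r(v)$.
- After the last phase, nodes on the path have probability $\sigma r(v)$ and the others have probability $\sigma^2r(v)$.

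The empty job takes the remaining probability, which lies in $[\sigma,1]$. A node on the path takes only the values $r(v)$ and $\sigma r(v)$, and any other node takes only the values $\sigma r(v)$ and $\sigma^2r(v)$. Every path thus defines an oblivious $\sigma$-stationary adversary.

We first bound the cost of the algorithm. Up to the end of phase $\ell$, the distributions depend only on $v_0,\dots,v_\ell$. Conditioned on these nodes and on the play up to that point, $v_h$ is uniform among the $2^{h-\ell}$ leaves below $v_\ell$. So each copy of $v_\ell$ that arrives in phase $\ell$ is placed on $v_h$ with probability $2^{\ell-h}$. The expected load of $v_h$ is at least
$$\sum_{\ell<h}2^{\ell-h}\,r(v_\ell)\,(d_\ell T-1)=h\beta T-O(1).\tag{7}$$

Next we assign the demand $\Pi_T$. Spread each path job $v_\ell$ evenly over the leaves of the subtree rooted at the sibling of $v_{\ell+1}$. Spread every other job evenly over its own leaves. The leaf $v_h$ gets no load. Consider another leaf, and let $v_{e-1}$ be its deepest ancestor on the path. We bound its load up to $O(1)$ terms.

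- The only path job it receives is $v_{e-1}$. This job has total demand at most $r(v_{e-1})(d_{e-1}+\sigma)T\le2\beta2^{h-e+1}T$, shared by $2^{h-e}$ leaves. It contributes at most $4\beta T$.
- Its ancestor $v$ of depth $\ell$, for $e\le\ell<h$, has probability $\sigma r(v)$ until round $\tau_eT$ and $\sigma^2r(v)$ afterwards. Since $\sigma\le\tau_e$, this job contributes at most
$$\beta T\,\frac{\sigma\tau_e+\sigma^2}{d_\ell}\le2\beta T\,\frac{\sigma\tau_e}{\theta\tau_\ell}=2\beta T\,\theta(1+\theta)^{e-\ell}.$$
The sum over $\ell\ge e$ is at most $2\beta T(1+\theta)\le4\beta T$.

Every load is therefore at most $8\beta T+O(1)$. Since $h\le p$, the unscaled $\ell_p$ norm of the loads is at most $2^{h/p}\cdot8\beta T+O(1)\le16\beta T+O(1)$. Passing from $\Pi_T$ to $N_T$ adds $o(T)$ in expectation, because $\mathbb E\|N_T-\Pi_T\|_1\le\sqrt{nT}$. A guarantee that holds for every path also holds on average over paths, so (7) shows that the ratio is at least $h/16$. ∎

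## C Deferred proofs of Section 7

In this appendix we analyze Algorithm 2 and prove the exact lower bound.

*Proof of Lemma 7.1.* Let $e(j)=\max_t|N_t(j)-\Pi_t(j)|$. Doob's inequality gives $\mathbb E[e(j)^2]\le4\,\mathbb E[\Pi_T(j)]$, so $\mathbb E\|e\|_1\le2\sqrt{nT}$ by Cauchy–Schwarz.

The labels of all tickets ever issued add up to $\sum_tw_tu_t[x_t]$. The norm of this vector is at most $\sum_tw_t(\operatorname{opt}(\Pi_t+g_t)+\|e\|_1)$.

Suppose that job $j$ has a shortfall, and let $t$ be the last round in which this happens. Its stock is empty after that round, so its total shortfall equals
$$N_t(j)-\sum_{s\le t}w_su_s(j)\le\Delta(j)+\Big(1+\sum_sw_s\Big)e(j).$$
Each unit of shortfall adds at most $1$ to the cost. Finally, by the Azuma–Hoeffding inequality, the rounding error of step 4 has expected $\ell_\infty$ norm $O(\sqrt{T\ln(2m)})$. ∎

*Proof of Theorem 7.2.* Lemma A.2 gives $\sum_tw_t\operatorname{opt}(\Pi_t)\le\kappa L\operatorname{opt}(\Pi_T)$. Also $\mathbb E[\operatorname{opt}(\Pi_T)]\le\mathbb E[\mathtt{OPT}]+\sqrt{nT}$ and $\sum_tw_t\le\kappa(1+\ln T)$. By Lemma 7.1, it remains to bound the deficits.

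Fix a job and let $M=\max_t\pi_t$. For real $u>0$ put $\pi(u)=\pi_{\lceil u\rceil}$ and $\Pi(u)=\int_0^u\pi$. For $u\in(s-1,s]$ we have $|\Pi(u)/u-\Pi_s/s|\le M/s$. Hence, up to an error of $\kappa M(1+\ln T)$, the quantity $\Pi_t-\sum_{s\le t}w_s\Pi_s$ equals
$$\Pi(t)-\kappa\int_0^t\frac{\Pi(u)}u\,du=t\int_0^1\pi(ty)(1+\kappa\ln y)\,dy.$$
Let $\theta=\sqrt\sigma$. The factor $1+\kappa\ln y$ is negative on $(0,e^{-\theta})$, where it integrates to $-\kappa e^{-\theta}$. It is nonnegative on $[e^{-\theta},1]$, where it integrates to $1-\kappa+\kappa e^{-\theta}$. Since $\sigma M\le\pi\le M$, the expression above is at most
$$tM\big(1-\kappa+(1-\sigma)\kappa e^{-\theta}\big)=tM\kappa(1-\theta)\big((1+\theta)e^{-\theta}-1\big)\le0.$$
Thus $\Delta(j)\le\kappa M(1+\ln T)$. As $M\le\pi_1(j)/\sigma$, the deficits sum to at most $\kappa^3(1+\ln T)$. The last claim of the theorem follows from $L<\kappa$. ∎

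For Theorem 7.3 we need a comparison principle for equation (3).

**Lemma C.1.** Let $G$ be bounded and measurable on $[-1,w_0]$, and let $\eta\ge0$. Suppose that $G\le0$ on $[-1,0)$ and
$$G(w)\le\sigma w+(1-\sigma)\int_{w-1}^wG+\eta\qquad\text{for }w\in[0,w_0].$$
Then $G\le F+\eta/\sigma$ on $[-1,w_0]$. If both hypotheses are reversed and $\eta=0$, then $G\ge F$.

*Proof.* Let $D=\sup(G-F)^+$. Subtracting (3) gives $D\le(1-\sigma)D+\eta$. For the reverse statement, use $F-G$ in the same way. ∎

*Proof of Theorem 7.3, part 1.* The weights sum to $c(\sigma)$, and $\Pi_t+g_t\le\Pi_T$ for every $t$. By Lemma 7.1, it suffices to show that all deficits are zero.

Fix a job and a round $t$. Write $W=F^{-1}$, $\tau=t/T$, and $w=W(\tau)$. Let $a_r=\pi_r-\sigma q\in[0,(1-\sigma)q]$. Then $\Pi_s+g_s=\sigma qT+\sum_{r\le s}a_r$, so
$$\begin{aligned}\Pi_t-\sum_{s\le t}w_s(\Pi_s+g_s)&=\sigma qT(\tau-w)+\sum_{r\le t}a_r\Big(1-w+W\big(\tfrac{r-1}T\big)\Big)\\&\le qT\Big(\sigma(\tau-w)+(1-\sigma)\int_0^\tau\big(1-w+W(u)\big)^+du\Big),\end{aligned}$$
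where we used that $W$ is increasing. For $u\le\tau$, the integrand is the length of the set $\{y\in[w-1,w]:y<W(u)\}$. Exchanging the order of integration, the integral equals $\int_{w-1}^w(\tau-F(y))\,dy$. The bound therefore becomes
$$qT\Big(\tau-\sigma w-(1-\sigma)\int_{w-1}^wF\Big),$$
which is zero by (3), since $\tau=F(w)$. ∎

*Proof of Theorem 7.3, part 2.* Since $c(1)=1$, we may assume $\sigma<1$. Fix an integer $K\ge2$, let $\Omega=[K]^K$, and let $T$ be a multiple of $K$. There is a job for each $z\in\Omega$, with $q(z)=\beta:=(1-\sigma)/|\Omega|$. The only other job is the empty one, whose envelope is $1$.

The adversary draws $\omega\in\Omega$ uniformly and splits the rounds into $K$ equal phases. In phase $\ell\in[K]$, job $z$ has probability $\beta$ if $z_\ell=\omega_\ell$ and probability $\sigma\beta$ otherwise. The empty job takes the rest, which lies in $[\sigma,1]$, so the envelope is respected. For $y,z\in\Omega$ let
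$$D_y(z)=\sigma+\frac{1-\sigma}K\,\big|\{\ell:y_\ell=z_\ell\}\big|.$$
Then $\Pi_T(z)=\beta TD_\omega(z)$.

We choose the options so that the makespan is a sum of $\ell_\infty$ norms, a familiar way to encode covering problems (see, e.g., [KMS24]). There is a machine for each function $i:\Omega\to\Omega$. Job $z$ has one option for each $y\in\Omega$, which places load $\sigma/D_y(z)\le1$ on every machine $i$ with $i(y)=z$. Serving all of $\Pi_T$ with option $\omega$ gives every machine load $\sigma\beta T$. Hence $\mathbb E[\mathtt{OPT}]\le\sigma\beta T+o(T)$.

Fix an algorithm. Let $n_k(z,y)$ be the number of copies of $z$ that it serves with option $y$ in the first $k$ phases, and define
$$X_k(y)=\max_z\frac{n_k(z,y)}{\beta TD_y(z)},\qquad W_k=\mathbb E\Big[\sum_yX_k(y)\Big].$$
Each $X_k(y)$ is nondecreasing in $k$, and $0=W_0\le\dots\le W_K$. The most loaded machine maps each $y$ to a maximizing $z$, so $\mathbb E[\mathtt{ALG}]=\sigma\beta TW_K$.

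Fix $k$ and a set $U\subseteq[k]$. Draw a job $z$ with $z_\ell=\omega_\ell$ for $\ell\in U$, and with its other coordinates uniform and independent of everything else. Every copy of $z$ in the first $k$ phases has been served, so
$$\frac{\sigma k+(1-\sigma)|U|}K\le\frac{\mathbb E\big[\sum_yn_k(z,y)\big]}{\beta T}\le\sigma W_k+\frac{1-\sigma}K\sum_{\ell=1}^K\mathbb E\Big[\sum_{y:\,y_\ell=z_\ell}X_k(y)\Big].$$
For $\ell\notin U$, the last expectation equals $W_k/K$. For $\ell\in U$, the coordinate $z_\ell=\omega_\ell$ is independent of $X_{\ell-1}$, so the expectation is at most $W_{\ell-1}/K+(W_k-W_{\ell-1})$. Choosing $U=\{\ell\le k:W_k-W_{\ell-1}<1\}$ gives
$$\frac{\sigma k}K+\frac{1-\sigma}K\sum_{\ell=1}^k(1-W_k+W_{\ell-1})^+\le\sigma W_k+\frac{W_K}K.\tag{8}$$

We now compare (8) with (3). For $w\ge0$, let $k\in\{0,\dots,K\}$ be the largest index with $W_k\le w$, and set $G(w)=k/K$. For $w<0$ set $G(w)=0$. Inequality (8) remains true when $W_k$ is replaced by $w$. Shifting the index of its sum changes the sum by at most $1$, so
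$$\frac1K\sum_{\ell=1}^k(1-w+W_{\ell-1})^+\ge\frac1K\sum_{\ell=1}^k(1-w+W_\ell)^+-\frac1K=\int_{w-1}^w\big(G(w)-G(y)\big)\,dy-\frac1K.$$
It follows that $G(w)\le\sigma w+(1-\sigma)\int_{w-1}^wG+(W_K+1)/K$. Lemma C.1 yields
$$1=G(W_K)\le F(W_K)+\frac{W_K+1}{\sigma K}.\tag{9}$$

Given $\alpha<c(\sigma)$, pick $\alpha'\in(\alpha,c(\sigma))$, and then pick $K$ so large that $F(\alpha')+\frac{\alpha'+1}{\sigma K}<1$. An algorithm with ratio $\alpha$ would have $W_K\le\alpha'$ for large $T$, which contradicts (9). ∎

*Proof of Theorem 7.3, part 3.* For $\sigma<1$ and $w>0$, equation (3) gives $F(w)>\sigma w$. Hence $c(\sigma)<1/\sigma$.

The function $G(w)=\sigma(w+\frac13)^2$ is nonnegative and satisfies $G(w)=\sigma w+\int_{w-1}^wG$. The reverse form of Lemma C.1 gives $F\le G$, so $c(\sigma)\ge\kappa-\frac13$.

Finally, take $G(w)=\sigma\big((w-1)^+\big)^2$ and $w_0=\kappa+1$. The hypothesis of Lemma C.1 with $\eta=0$ is immediate for $w\le1$. For $u=w-1\in[0,\kappa]$, Jensen's inequality gives $\int_{w-1}^wG\ge\sigma\big((u-\frac12)^+\big)^2\ge\sigma(u^2-u)$. Therefore
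$$\sigma w+(1-\sigma)\int_{w-1}^wG\ge G(w)+\sigma(1-\sigma u^2+\sigma u)\ge G(w).$$
The lemma gives $F(\kappa+1)\ge G(\kappa+1)=1$, so $c(\sigma)\le\kappa+1$. ∎
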